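# The Price of Batching in Robust Learning of Consumer Preferences

Claude

*Autonomous unpublished manuscript*

A company wants to find the most preferred of $K$ products by showing subsets to consumers and recording their choices. Feng, Caldentey and Ryan (2022) solved this problem asymptotically for $p$-separable preferences when the display can change after every vote. They suggested that less frequent updates might cost little. We determine the cost. For known $p\in[1/2,1)$, error probability $\delta\le 1/16$ and any limit $r$ on the number of batches, we find the minimax number of votes up to absolute constant factors, both in expectation and under a hard cap.

Let $N=\min\{K,1/(1-p)\}$. For fixed $\delta$, using $r$ batches multiplies the sequential order $\log(1/\delta)/(1-p)^2$ by a factor of order $N^{1/(2^r-1)}$. When $\log(1/\delta)\ge N$, the two criteria separate. In expectation, two batches cost a factor $N^{1/3}$ and three cost only a constant. Under a hard cap the factor is $N^{1/s_r}$, where $s_r=1,3,8,20,49,\dots$ are the partial sums of the Pell numbers. The lower bounds already hold for multinomial logit preferences. We also show that, for $\delta\le(2N)^{-4}$, policies that display only a shrinking set of survivors cannot improve on the order $N^{1/(2^r-1)}$.

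*Key words:* preference learning, batched experiments, best-item identification, dynamic assortments, minimax lower bounds

## 1. Introduction

**Problem Overview.** Consumer feedback often arrives in waves. A company prepares a survey, sends it to a panel, and reads the answers before it prepares the next one. Each wave delays the product launch, so the company cares about the number of waves as well as the number of respondents.

We study this trade-off in the model of Feng et al. (2022). There are $K$ versions of a product, with an unknown ranking. In any display set, a version is chosen at most $p$ times as often as any better version. Their Myopic Tracking Policy finds the best version with probability at least $1-\delta$ and is worst-case optimal as $\delta\downarrow0$. For $p\ge1/2$, the leading term of its expected number of votes has order $\log(1/\delta)/(1-p)^2$, whatever the value of $K$.

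That policy re-estimates the ranking after every vote. The paper closes by proposing to re-estimate it only at selected epochs. We ask how few epochs any policy can use, and how many extra votes it then needs.

**Summary of Methodology and Results.** Assume that $p\ge1/2$ is known and $\delta\le1/16$, and write
$$\varepsilon=1-p,\qquad N=\min\{K,1/\varepsilon\},\qquad L=\lceil\log(1/\delta)\rceil .$$
Theorems 1 and 2 show that the minimax number of votes with $r$ batches is $L/\varepsilon^2$ times an explicit *overhead*, up to constants that depend on none of $K,p,\delta,r$. Table 1 gives the overhead in the two extreme regimes. The theorems also cover every confidence level between them.

| Regime | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|---|
| Fixed $\delta$, either criterion | $N$ | $N^{1/3}$ | $N^{1/7}$ | $N^{1/15}$ | $N^{1/31}$ |
| $L\ge N$, hard cap | $N$ | $N^{1/3}$ | $N^{1/8}$ | $N^{1/20}$ | $N^{1/49}$ |
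| $L\ge N$, expected votes | $N$ | $N^{1/3}$ | $1$ | $1$ | $1$ |

**Table 1** Order of the overhead. Constants in the first row may depend on $\delta$.

Letting $\delta\downarrow0$ first therefore hides a real cost. In that limit, three batches give the optimal order of expected votes. For fixed $\delta$, it takes $\log_2\log N+O(1)$ batches.

The upper bounds come from a single policy, which uses only vote counts.

**Tiered Polling Policy: Schematic Description**

*Step 1:* Keep the versions in tiers. Show each lower tier together with versions that beat it in the previous batch, using fewer votes per version in lower tiers.

*Step 2:* Move versions that place well to the top tier. Demote the others, and discard those with very few votes.

*Step 3:* In the last batch, show only the top tier and select its winner.

## 2. Related Literature

**Methodology:** Our work draws on three areas.

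1. *Selection from choice-based feedback.* The closest papers are Feng et al. (2022) and Yang and Feng (2026). The Nested Elimination policy of the latter attains the same optimal leading term, with a remainder that is bounded as $\delta\downarrow0$. Both policies react to every vote. Their stopping thresholds add $\log((K-1)(K-1)!)$ and $\log(2^{K-1}-1)$, respectively, to $\log(1/\delta)$. We do not improve their leading constant. Our bounds are instead uniform in all parameters and account for adaptivity. In particular, $O(L/\varepsilon^2)$ votes suffice for every $K$, even under a hard cap, once enough batches are allowed. Chen et al. (2018) study sequential selection under the logit model.

2. *Parallel maximum finding.* With noiseless comparisons, finding the largest of $n$ items in a fixed number $r$ of rounds takes order $n^{1+1/(2^r-1)}$ comparisons (Valiant 1975, Häggkvist and Hell 1980). Braverman et al. (2016) and Gopi et al. (2020) study rounds with unreliable comparisons. The first row of Table 1 has this classical exponent, although here it is caused by noise: one noiseless vote on the full display would identify the best version.

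3. *Batched best-arm identification.* Agarwal et al. (2017) obtain trade-offs between rounds and samples when a lower bound on the gap is known. Jin et al. (2023) attain asymptotic optimality as $\delta\downarrow0$ with three batches in expectation, which anticipates the last row of Table 1. Tao et al. (2019) and Tuynman and Degenne (2025) prove lower bounds by passing from one instance to another, batch by batch. Step 3 of Appendix B uses this idea with pairs of ranks. We also let the distribution of the data change between batches, as in the fixed-budget analysis of Komiyama et al. (2022).

**Applications:** The motivating settings are the surveys and crowdvoting platforms described by Feng et al. (2022). A batch represents one survey wave or one posting cycle.

## 3. Roadmap of Analysis and Results

This section gives intuition only. Suppose the budget is $xL/\varepsilon^2$ votes. If it is spent showing $m\le N$ versions together, two versions $d$ ranks apart are confused with probability roughly $\exp(-xLd^2/m)$.

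Let $g_h$ be the number of versions that $h$ batches can handle. The last batch must separate adjacent ranks with error $e^{-L}$, so $g_1\approx x$. The previous batch must keep the best version among the first $g_1$, so $g_2\approx x^3$.

Earlier batches have an easier task. They need only produce a tentative order, which later batches can check cheaply. If we count expected votes, this order has to be accurate only typically. This gives $g_h\approx xL\,g_{h-1}^2$.

Under a hard cap, the order must also be good enough with probability $1-e^{-L}$. The next batch can rescue about $g_{h-2}$ misplaced versions, so trouble requires that many simultaneous mistakes. This adds the restriction $g_h\lesssim x\,g_{h-2}\,g_{h-1}^2$, whose exponents obey a Pell recurrence.

Section 5 states the resulting formulas. Section 6 shows that no policy does better, and Section 7 attains them.

## 4. Model and Problem Formulation

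Throughout, $K\ge2$, $p\in[1/2,1)$, $\delta\in(0,1/16]$ and $r\ge1$ are known. Thus $N\ge2$ and $L\ge3$. Logarithms are natural unless a base is shown. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

A display set is any $S\subseteq[K]$ with $|S|\ge2$. A consumer who sees $S$ votes for $i\in S$ with probability $f(i|S)>0$, independently of other consumers.

**Definition 1.** ($p$-Separable Preferences; Feng et al. 2022) A preference $f$ belongs to $\mathcal M_p$ if there is a ranking of $[K]$ such that $f(i'|S)\le p\,f(i|S)$ whenever $i,i'\in S$ and $i$ is ranked above $i'$. ⋄

**Definition 2.** ($r$-Batch Policy) In each of $r$ batches, the policy chooses a finite, possibly empty, list of display sets and receives one vote for each entry. The list may depend on earlier batches and on private randomization. The policy then selects a version. It is *$\delta$-accurate* if it selects the best version with probability at least $1-\delta$ under every $f\in\mathcal M_p$. ⋄

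We number batches by countdown: **batch $r$ comes first and batch $1$ comes last.**

**The Company's Decision Problem.** Let $\tau$ be the total number of votes. We say that a policy *uses $T$ votes* under one of two criteria:

- **(E)** *Expected votes:* $\mathbb E_f[\tau]\le T$ for all $f\in\mathcal M_p$.
- **(H)** *Hard cap:* $\tau\le T$ on every history.

Let $T_r^{\rm E}$ and $T_r^{\rm H}$ be the infima of $T$ over $\delta$-accurate $r$-batch policies.

## 5. Lower and Upper Bounds on the Required Number of Votes

**Theorem 1.** (Expected Votes) *For $K\ge2$, $p\in[1/2,1)$ and $\delta\le1/16$, we have $T_1^{\rm E}\asymp NL/\varepsilon^2$ and*
$$T_r^{\rm E}\asymp\frac{L}{\varepsilon^2}\,\max\left\{1,\left(\frac{N}{L^{2^{r-2}-1}}\right)^{1/(2^r-1)}\right\}\qquad(r\ge2).$$

For the hard cap, set $s_{-1}=s_0=0$ and $s_j=2s_{j-1}+s_{j-2}+1$. Then $s_1,s_2,\dots$ are the partial sums of the Pell numbers $1,2,5,12,29,\dots$. Define
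$$\Phi_{r,j}=\left(\frac{N}{L^{2^{r-j}-1}}\right)^{1/\left((s_j+1)2^{r-j}-1\right)},\qquad 1\le j\le r.$$

**Theorem 2.** (Hard Cap) *For $K\ge2$, $p\in[1/2,1)$, $\delta\le1/16$ and $r\ge1$,*
$$T_r^{\rm H}\asymp\frac{L}{\varepsilon^2}\,\max_{1\le j\le r}\Phi_{r,j}.$$

In each theorem, the overhead is the factor multiplying $L/\varepsilon^2$. We prove both theorems through one recursion. For $x\ge1$, let
$$g_{-1}=g_0=1,\qquad g_h=x\,\nu_h\,g_{h-1}^2, \tag{1}$$
where $\nu_1=\nu_2=1$ and, for $h\ge3$,
$$\nu_h=L\ \text{ under (E)},\qquad \nu_h=\min\{L,g_{h-2}\}\ \text{ under (H)}.$$
Define $x_*=\min\{x\ge1:g_r(x)\ge N\}$.

**Lemma 1.** *Under either criterion, $x_*$ equals the overhead.*

**Corollary 1.** (Extreme Regimes) *Both overheads lie between $L^{-1/4}N^{1/(2^r-1)}$ and $N^{1/(2^r-1)}$. If $L\ge N$, the overhead is $N^{1/s_r}$ under (H), and it is $1$ under (E) for $r\ge3$.*

**Corollary 2.** (Number of Batches) *Fix $c>1$. Up to an additive term bounded in terms of $c$, the least $r$ with overhead at most $c$ is*
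$$\log_2\Big(2+\frac{\log N}{\log L}\Big)\quad\text{under (E)},$$
$$\log_2\Big(2+\frac{\log N}{\log L}\Big)+\log_{1+\sqrt2}\log\min\{L,N\}\quad\text{under (H)}.$$

These three statements are proved in Appendix A.

## 6. Worst-Case Analysis: Logit Preferences with Vacant Slots

Assign distinct positive integers $u_1,\dots,u_K$, called *slots*, to the versions, and let
$$f_u(i|S)=\frac{p^{u_i}}{\sum_{i'\in S}p^{u_{i'}}}. \tag{2}$$
This multinomial logit preference belongs to $\mathcal M_p$, and its best version has the smallest slot. We leave the first few slots vacant. A version can then be moved to the top without changing any other version's weight.

**Theorem 3.** (Lower Bound) *There is an absolute constant $c>0$ such that, under either criterion, every $\delta$-accurate $r$-batch policy that uses $T$ votes has $T\ge c\,x_*L/\varepsilon^2$. This holds even if accuracy and the vote bound are required only for preferences of the form (2).*

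The proof, in Appendix B, treats early and late batches differently. In early batches, the policy knows too little to concentrate its displays on the leading versions. In late batches, we repeatedly move a random subset of the leaders into vacant slots, each time after the policy has committed to its displays. The policy then fails with constant probability. A change of measure shows that it fails with probability greater than $\delta$ under one fixed preference.

The same preferences limit a natural way of batching Nested Elimination. Call a policy an *elimination policy* if it adaptively chooses sets $[K]=S_r\supseteq\dots\supseteq S_1$, shows only $S_h$ in batch $h$, and selects a member of $S_1$.

**Proposition 1.** (Limits of Elimination) *If $\delta\le(2N)^{-4}$, every $\delta$-accurate $r$-batch elimination policy has*
$$\sup_{f\in\mathcal M_p}\mathbb E_f[\tau]\ge c\,N^{1/(2^r-1)}L/\varepsilon^2$$
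*for an absolute constant $c>0$.*

The proof is in Appendix C. For each fixed $r\ge3$ and sufficiently small $\delta$, elimination therefore loses a power of $N$ under both criteria.

## 7. Robust Learning and the Tiered Polling Policy

A *poll of $S$ at intensity $\mu\ge2$* shows $S$ to $\lceil\mu\min\{|S|,1/\varepsilon\}\rceil$ consumers. If $S$ is a singleton, we credit it with these votes without asking anyone. Let $W_i$ be the number of votes for $i$. Let $\operatorname{pos}(i)$ be its position when $S$ is sorted by decreasing votes, with ties broken by label. Version $i$ *qualifies* if $W_i\ge\mu/2$.

The policy uses a sufficiently large absolute constant $A$. Let $r_0=\lceil\log_2(1/\varepsilon)\rceil+1$. If $r\le r_0$, set $x=\lceil x_*\rceil$. Otherwise use only $r_0$ batches, rename this number $r$, and set $x=2$. In both cases $x\le2x_*$ and $g_r(x)\ge N$, since $g_{r_0}(2)\ge2^{2^{r_0}-1}\ge N$. With $g_h$ and $\nu_h$ evaluated at $x$, put
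$$m_h=160^hg_h,\qquad q_h=hL/\nu_h,\qquad \mu_0=A\big(L+\log(1/\varepsilon)\big).$$

**Algorithm 1** Tiered Polling Policy

**STEP 0:** Put every version in tier $0$ and set $R_0=[K]$. Carry out Steps 1–3 for $h=r,\dots,2$.

**STEP 1:** For each occupied tier $k$, poll $R_k$ at intensity
$$\mu_0+\frac{Aq_h}{(\varepsilon\,m_{h-1}4^k)^2}.$$
These polls form batch $h$.

**STEP 2:** Let $z_k=m_{h-1}5^k$. Reassign each version $i$ of tier $k$ once, using only the poll of $R_k$.

- If $i$ does not qualify, discard it.
- If $i$ qualifies and $\operatorname{pos}(i)\le z_k$, put it in tier $0$.
- Otherwise, if $h\ge3$, put it in the tier $k'>k$ with $z_{k'-1}<\operatorname{pos}(i)\le z_{k'}$. If $h=2$, discard it.

**STEP 3:** Let the new $R_0$ be tier $0$. For $k'\ge1$, let the new $R_{k'}$ be the union, over the polls just held for tiers $k<k'$, of the versions in their first $z_{k'}$ positions. Under (H) only, stop and select arbitrarily if $|R_0|>3m_{h-1}$.

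**STEP 4:** In batch $1$, poll $R_0$ at intensity $\mu_0+AL/\varepsilon^2$ and select the version in first position. If $R_0$ is empty, select arbitrarily. □

The set $R_k$ contains tier $k$. Its other members, which may include discarded versions, serve only as competitors. They prevent a poor version from placing well merely because the rest of its tier is worse.

**Theorem 4.** (Accuracy and Sample Complexity) *Under either criterion, the Tiered Polling Policy is $\delta$-accurate and uses $O(x_*L/\varepsilon^2)$ votes, with an absolute implied constant.*

The proof is in Appendix D.

*Proof of Theorems 1 and 2.* Combine Lemma 1 with Theorems 3 and 4. ■

## 8. Concluding Remarks and Further Directions

Infrequent updating preserves the optimal order of votes, and Corollary 2 gives the number of batches this requires to within an additive constant. The answer depends on the confidence level and on whether the budget binds in expectation or on every history.

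Our constants are large and have not been optimized. Finding the leading constant for two or three batches would be useful in practice. We have also assumed that $p$ is known and that display sizes are unrestricted. Relaxing either assumption may change the trade-off.

## Appendix A: Proofs of Lemma 1 and Corollaries 1 and 2

*Proof of Lemma 1.* For $1\le j\le r$, let $g^{(j)}$ follow (1) with $\nu_h=g^{(j)}_{h-2}$ for $h\le j$ and $\nu_h=L$ for $h>j$. Then $g_j^{(j)}=x^{s_j}$, and $xLg_h^{(j)}$ is squared at each later step. Hence
$$g_r^{(j)}=x^{(s_j+1)2^{r-j}-1}L^{2^{r-j}-1},$$
which is at least $N$ exactly when $x\ge\Phi_{r,j}$.

Under (E), $g=g^{(\min\{2,r\})}$, and the claim follows. Under (H), induction gives $g\le g^{(j)}$ for every $j$. Since $g_h$ is nondecreasing in $h$, equality holds up to index $r$ for the largest $j\le r$ with $g_{j-2}\le L$. Thus $g_r=\min_jg_r^{(j)}$. As $\Phi_{r,r}\ge1$, we get $x_*=\max_j\Phi_{r,j}$. ■

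*Proof of Corollary 1.* The upper bound follows from $g_r(x)\ge x^{2^r-1}$. The lower bound is clear for $r=1$. For $r\ge2$ it follows from $x_*\ge\Phi_{r,2}$ and $(2^{r-2}-1)/(2^r-1)\le1/4$.

Now let $L\ge N$. Then $\Phi_{r,2}\le1$ for $r\ge3$. Under (H), the choice $x=N^{1/s_r}$ gives $g_h=x^{s_h}\le L$ for all $h\le r$, so $g_r=N$. ■

*Proof of Corollary 2.* We need the least $r$ with $g_r(c)\ge N$. Constants in this proof may depend on $c$. Under (E), $\log g_r(c)$ has order $2^r\log L$ for $r\ge3$, which gives the first formula.

Under (H), $g_h(c)=c^{s_h}$ up to one step after the sequence first exceeds $L$, and $s_h$ has order $(1+\sqrt2)^h$. This settles the case $N\le L$. If $N>L$, that phase lasts $\log_{1+\sqrt2}\log L+O(1)$ steps and ends with $\log g_h$ of order $\log L$. From then on, $\log(cLg_h)$ doubles at each step. ■

## Appendix B: Proof of Theorem 3

### B.1. Preliminaries

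Each construction has $n\le N$ *active* versions $1,\dots,n$, whose slots lie in $[1,N]$. Every other version $i$ has the fixed slot $\lfloor N\rfloor+i$.

A display $S$ gives each of its active members the *load* $150\varepsilon^2/|S\cap[n]|$. Let $\ell_h(i)$ be the total load of $i$ in batch $h$, and let $\ell_{\ge h}(i)=\ell_r(i)+\dots+\ell_h(i)$. The sum of all loads is at most $150\varepsilon^2\tau$.

**Lemma 2.** *Fix a policy. Under $\mathbb Q$, let the votes in batch $h$ follow $f_{u^h}$. Under $\mathbb P$, let all votes follow $f_v$. Let $\mathcal E$ be an event determined by the private randomization and the votes in batches $r,\dots,b$, and put*
$$D=\sum_{h=b}^r\sum_{i\le n}\ell_h(i)(u_i^h-v_i)^2 .$$
*Then, for every $d\ge0$,*
$$\mathbb Q(\mathcal E,\,D\le d)\le\mathbb P(\mathcal E)+\sqrt{d/2}\qquad\text{and}\qquad \mathbb Q(\mathcal E,\,D\le d)^2\le e^d\,\mathbb P(\mathcal E).$$

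We also use the following consequence of $\delta\le1/16$ and $L\le1+\log(1/\delta)$:
$$\log(0.16/\delta)\ge0.24L. \tag{3}$$

### B.2. Main Body of the Proof

Let the policy use $T$ votes, and set $B=150\varepsilon^2T$.

**Step 1. We claim that $B\ge L/17$.** Take two active versions, with slots $(1,2)$ under $\mathbb Q$ and $(2,1)$ under $\mathbb P$. Then $\mathbb E_{\mathbb Q}D\le B$. By accuracy and Markov's inequality, with $\mathbb Q$-probability at least $0.4$ the policy selects version $1$ and $D\le4B$. Lemma 2 gives $0.16\le e^{4B}\delta$, and (3) proves the claim.

Set $x=\lceil B/L\rceil\le18B/L$. It suffices to prove $x_*\le2^{47}x$. Suppose otherwise, so that $g_r(2^{47}x)<N$.

**Step 2. Choice of scales.** Let $n_{-1}=1$ and $n_0=2$. For an index $j$, define $a_h=2^{13}4^{h-j}$ and
$$n_h=2^{19}x\,n_{h-1}^2n_{h-2}\quad(1\le h\le j),\qquad n_{h+1}=4a_h^3\,xL\,n_h^2\quad(j\le h<r). \tag{4}$$
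Under (E), take $j=\min\{2,r\}$. Under (H), take the largest $j\le r$ for which the first rule gives $n_{j-2}\le L$. In both cases $j\ge\min\{2,r\}$ and $n_{j-2}\le L$.

We claim that $n_h\le64^{-h}g_h(2^{47}x)$ for $1\le h\le r$. This holds for $n_1=2^{21}x$ and $n_2=2^{62}x^3$. For $h\ge3$, (4) and the choice of $j$ give
$$n_h\le2^{35+6h}x\,n_{h-1}^2\,\hat\nu_h,$$
where $\hat\nu_h=L$ under (E) and $\hat\nu_h=\min\{L,n_{h-2}\}$ under (H). The claim follows by induction, because $2^{35+6h}64^{-2(h-1)}=2^{47}64^{-h}$.

In particular, $2n_r\le N$. Take $n_r$ active versions, and let $u$ assign them uniformly at random to the slots $n_{j-1}+1,\dots,n_{j-1}+n_r$.

**Step 3. Early batches put little load on most leaders.** Let all votes follow $f_u$, and let $i_t$ be the version of rank $t$. For $j\le h\le r$, define
$$\theta_h=\frac{a_hxL}{n_h},\qquad \beta_h(t)=\Pr\big(\ell_{\ge h}(i_t)>\theta_h\big),\qquad\alpha_h=\max_{t\le n_h}\beta_h(t).$$
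The expected total load is at most $xL$, so
$$\frac1{n_h}\sum_{t\le n_h}\beta_h(t)\le\frac1{a_h}. \tag{5}$$
The first list is independent of $u$. Hence $\beta_r$ is constant and $\alpha_r\le1/a_r$.

Now let $h<r$ and $t,t'\le n_h$. Fix $u$, and let $v$ exchange the slots of $i_t$ and $i_{t'}$. The event $\{\ell_{\ge h}(i_t)>\theta_h\}$ is determined before any vote of batch $h$ is seen. If both exchanged versions have $\ell_{\ge h+1}\le\theta_{h+1}$, then over batches $r,\dots,h+1$ we have
$$D\le2n_h^2\theta_{h+1}=2/a_h^2.$$
Apply the first inequality of Lemma 2 and average over $u$. The vector $v$ is also uniform, and it gives $i_t$ rank $t'$. Therefore
$$\beta_h(t)\le\beta_h(t')+1/a_h+2\alpha_{h+1}.$$
Averaging over $t'$ and using (5) yields $\alpha_h\le2/a_h+2\alpha_{h+1}$. Consequently,
$$\alpha_j\le\sum_{h\ge j}2^{h-j}\,\frac{2}{a_h}=2^{-11}.$$

Call $i$ *quiet* if $\ell_{\ge j}(i)\le\theta_j$. Let $C_{j-1}$ be the set of the $n_{j-1}$ best versions. Let $G$ be the event that at least a fraction $63/64$ of them are quiet. Markov's inequality gives $\Pr(G^c)\le1/32$.

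**Step 4. Moving leaders during the late batches.** Set $u^j=u$. For $h=j-1,\dots,0$, draw a uniformly random subset $C_{h-1}\subseteq C_h$ of size $n_{h-1}$. Obtain $u^h$ from $u^{h+1}$ by moving its members, in order of label, to the slots $n_{h-1}+1,\dots,2n_{h-1}$. These slots are vacant because $n_h\ge2n_{h-1}$.

Under $\mathbb Q$, let batches $h\ge j$ follow $f_u$, and let each batch $h<j$ follow $f_{u^h}$. We compare this law with the fixed preference $f_{u^0}$, whose best version is the only member of $C_{-1}$. Let $\mathcal E$ be the event that the policy does not select this version.

For $1\le h\le j$, the vectors $u^h$ and $u^0$ differ only on $C_{h-2}$, and there by at most $2n_{h-1}$. Thus $D\le D_1+D_2$, where
$$D_1=4n_{j-1}^2\sum_{i\in C_{j-2}}\ell_{\ge j}(i),\qquad D_2=\sum_{h=1}^{j-1}4n_{h-1}^2\sum_{i\in C_{h-2}}\ell_h(i).$$

Define $\mathbb Q'$ in the same way as $\mathbb Q$, with one change. The set $C_{j-2}$ is drawn after batch $j$ and, on $G$, it is drawn from the quiet members of $C_{j-1}$.

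On $G$, an unrestricted draw is entirely quiet with probability at least $(31/32)^{n_{j-2}}$. For $j\ge2$ this follows from $n_{j-2}\le n_{j-1}/64$. For $j=1$, both members of $C_0$ are quiet on $G$, so the restriction has no effect. Since $n_{j-2}\le L$,
$$\mathbb Q(\mathcal E,\,D\le L/8)\ge(31/32)^L\,\mathbb Q'(\mathcal E,\,G,\,D\le L/8). \tag{6}$$

Three facts hold under $\mathbb Q'$.

(i) The last draw picks one of two versions uniformly, independently of the selection. Hence $\mathbb Q'(\mathcal E)\ge1/2$.

(ii) On $G$, we have $D_1\le4n_{j-1}^2n_{j-2}\theta_j=L/16$.

(iii) For $h<j$, the list of batch $h$ is fixed before $C_{h-1}$ needs to be drawn. Given everything up to that point, each version belongs to $C_{h-2}$ with probability at most $2n_{h-2}/n_h$. Moreover, the expected total load is at most $B$. Under (H) this holds on every history. Under (E) it holds because $j\le2$, so all lists are determined by votes that follow $f_u$. By (4),
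$$\mathbb E_{\mathbb Q'}D_2\le\frac{8B}{2^{19}x}\le2^{-16}L,$$
and hence $\mathbb Q'(D_2>L/16)\le2^{-12}$.

The $\mathbb Q'$-probability in (6) is therefore at least $1/2-1/32-2^{-12}>0.4$.

**Step 5. Conclusion.** Under $\mathbb Q$, all the vectors $u^j,\dots,u^0$ can be drawn in advance. Fix values for which the conditional probability of $\{\mathcal E,\,D\le L/8\}$ is at least $0.4(31/32)^L$. The second inequality of Lemma 2 and accuracy under $f_{u^0}$ give
$$0.16\,(31/32)^{2L}\le e^{L/8}\delta.$$
Hence $\log(0.16/\delta)<0.19L$, which contradicts (3). ■

### B.3. Proof of the Auxiliary Lemma 2

Consider one display $S$ and two slot vectors $u,v$. Draw $X$ from $f_v(\cdot|S)$ and put $Y=p^{u_X-v_X}$. The likelihood ratio of $f_u$ to $f_v$ is $Y/\mathbb EY$.

Active slots differ by at most $1/\varepsilon-1$, and $p^{1/\varepsilon-1}\ge1/e$. It follows that
$$Y\ge1/e,\qquad |Y-1|\le e\varepsilon|u_X-v_X|,\qquad f_v(i|S)\le \frac{e}{|S\cap[n]|}\ \text{ for active } i\in S.$$
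The chi-square divergence of this vote is therefore
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le e^2\,\mathbb E(Y-1)^2\le\sum_{i\in S\cap[n]}\frac{e^5\varepsilon^2}{|S\cap[n]|}(u_i-v_i)^2.$$
Since $e^5<150$, this is at most the display's contribution to $D$.

Consider batches $r,\dots,b$. Let $\widetilde{\mathbb Q}$ follow $\mathbb Q$ until the first display whose contribution would take $D$ above $d$, and follow $\mathbb P$ from that vote on. It agrees with $\mathbb Q$ on $\{D\le d\}$. Its conditional chi-square divergences from $\mathbb P$ sum to at most $d$ on every history.

Given the private randomization, the tree of histories is finite. Successive conditioning gives $\mathrm{KL}(\widetilde{\mathbb Q}\|\mathbb P)\le d$ and $\mathbb E_{\mathbb P}(d\widetilde{\mathbb Q}/d\mathbb P)^2\le e^d$. Pinsker's inequality and the Cauchy–Schwarz inequality now give the two claims. ■

## Appendix C: Proof of Proposition 1

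Let $B=150\varepsilon^2\sup_f\mathbb E_f[\tau]$ and $y=N^{1/(2^r-1)}/9$. If $y<1$, Step 1 of Appendix B suffices. Otherwise take $n=\lfloor N\rfloor-1$ active versions with slots $u_i=i+1$.

Let $S_0$ contain only the selected version, and put $c_h=|S_h\cap[n]|+1$. Then $c_0\le2$ and $c_r=\lfloor N\rfloor$. If $c_h\le yc_{h-1}^2$ held for all $h$, we would have $c_r\le(4y)^{2^r-1}\le4N/9$, which is false. So every history has an index $h$ with $c_h>yc_{h-1}^2$.

For this $h$, some active version $i\le c_{h-1}$ lies outside $S_{h-1}$ and is not selected. It appears only in displays with at least $c_h/2$ active members, so it carries at most a fraction $2/c_h$ of the total load. Consider the alternative that moves $i$ to slot $1$. Its value of $D$ is at most $2/y$ times the total load.

Under $f_u$, the total load is at most $2B$ with probability at least $1/2$. Hence, for some fixed $i$, with probability at least $1/(2N)$ version $i$ is not selected and its $D$ is at most $4B/y$. Lemma 2 gives $(2N)^{-2}\le e^{4B/y}\delta$. Since $\delta\le(2N)^{-4}$, we conclude that $B\ge y\log(1/\delta)/8$. ■

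## Appendix D: Proof of Theorem 4

### D.1. Preliminaries

Fix $f\in\mathcal M_p$ and consider a poll of $S$ at intensity $\mu$. It uses at most $2\mu\min\{|S|,1/\varepsilon\}$ votes. Let $\operatorname{rank}(i)$ be the true rank of $i$ within $S$.

Call $i$ *heavy* if $\mathbb EW_i\ge\mu/8$. Every version of $S$ better than a heavy version is heavy. Counting votes shows that qualifiers have position at most $4/\varepsilon$, and heavy versions have rank at most $16/\varepsilon$.

The poll is *regular* if the best version of $S$ qualifies, every qualifier is heavy, and every heavy version receives at least $\mu/16$ votes.

**Lemma 3.** *A poll is irregular with probability at most $(33/\varepsilon)e^{-\mu/64}$.*

Say that $b$ *upsets* $a$ if $a$ is better than $b$ but $W_b\ge\max\{W_a,\mu/16\}$. Among versions with $W_i\ge\mu/16$, we count two kinds of misplacement:
$$M(n,z)=\#\{i:\operatorname{rank}(i)\le n,\ \operatorname{pos}(i)>z\},\qquad J(z)=\#\{i:\operatorname{rank}(i)>4z,\ \operatorname{pos}(i)\le z\}.$$

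**Lemma 4.** *(a) If $\mu\varepsilon^2\ge256$, the best version of $S$ is upset with probability at most $2e^{-\mu\varepsilon^2/256}$.*

*(b) Let $n,z$ be positive integers with $4n\le z\le4/\varepsilon$, and let $\eta=6\exp(-2^{-12}\mu\varepsilon^2z^2)$. For every $t\ge0$,*
$$\mathbb EM(n,z)\le n\eta,\qquad\mathbb Ee^{tM(n,z)}\le\exp(n\eta e^t),\qquad\mathbb Ee^{tJ(z)}\le\exp(z\eta e^t).$$

### D.2. Main Body of the Proof

We first analyze Algorithm 1 without its early stop. Lemmas 3 and 4 apply to each poll conditionally on earlier batches. Note that $q_h\ge1$ and $m_h\ge160m_{h-1}$.

**Step 1. All polls are regular with high probability.** A version enters tier $k\ge1$ only by qualifying at a position beyond $5^{k-1}$. Hence $5^{k-1}<4/\varepsilon$. Since $r\le r_0$, there are $O(\log^2(2/\varepsilon))$ polls in total. Each has intensity at least $\mu_0$. For large $A$, Lemma 3 shows that the event $\mathcal R$ that all polls are regular satisfies
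$$\Pr(\mathcal R^c)\le\varepsilon\delta/4. \tag{7}$$

**Step 2. Tier $0$ stays small.** Let $F_h$ be tier $0$ after batch $h$. Clearly $|F_r|\le m_{r-1}$ if $r\ge2$. For $2\le h<r$, put $\kappa_h=\min\{q_h,q_{h+1}\}$. We construct $X_h\ge0$ such that
$$|F_h|\le m_{h-1}+X_h\ \text{ on }\mathcal R,\qquad\mathbb Ee^{\kappa_hX_h}\le e^{m_{h-1}}. \tag{8}$$

For each $k\ge1$, write $z=m_{h-1}5^k$ and $z'=m_h5^{k-1}$, so that $32z\le z'$. Associate $k+1$ terms with $k$:

- the count $J(z)$ in the poll for tier $k$ in batch $h$;
- for each $k'<k$, the count $M(8z,z')$ in the poll for tier $k'$ in batch $h+1$.

Set a term to zero if its poll is not held or if its threshold, $z$ or $z'$ respectively, exceeds $4/\varepsilon$. Let $X_h$ be the sum of all terms.

Assume $\mathcal R$. Tier $0$ contributes at most $m_{h-1}$ versions to $F_h$. Consider a version $i$ that enters $F_h$ from tier $k\ge1$. If its rank in $R_k$ exceeds $4z$, then $z<4/\varepsilon$ because $i$ is heavy, and $J(z)$ counts it.

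Otherwise $i$ is among the $4z$ best versions of $R_k$. It reached tier $k$ from some tier $k'<k$ in batch $h+1$, by qualifying at a position in $(z',5z']$. In particular, $z'<4/\varepsilon$. Let $P$ be the set of versions in the first $5z'$ positions of that earlier poll. Since $i\in P\subseteq R_k$, version $i$ is among the $4z$ best of $P$.

Let $U$ be the set of such versions for the given pair $(k,k')$, so $|U|\le4z$. There are two cases.

- If every member of $U$ had rank at most $8z$ in the earlier poll, then $M(8z,z')$ counts them all.
- If some member had rank above $8z$, then it was heavy, and so were the $8z$ best versions of that poll. Each of these received at least $\mu/16$ votes. Fewer than $4z$ of them lie in $P$, because all are better than that member. Hence $M(8z,z')>4z\ge|U|$.

This proves the first part of (8).

For the second part, the intensities in Algorithm 1 show that every term $Z$ associated with $k$ has
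$$\eta\le6\exp\!\big(-2^{-12}A\,\kappa_h(25/16)^{k-1}\big).$$
Choose $A$ so that $2^{-12}A(25/16)^{k-1}\ge(k+1)^3+\log(48\cdot5^k)$ for all $k\ge1$. Since $\kappa_h\ge1$, Lemma 4(b) gives
$$\mathbb E\exp\big(\kappa_h(k+1)^3Z\big)\le e^{m_{h-1}}.$$
Give each such term the weight $(k+1)^{-3}$. The weights sum to $\sum_{k\ge1}(k+1)^{-2}<1$. Convexity of the exponential completes the proof of (8).

**Step 3. Accuracy.** On $\mathcal R$, the best version qualifies in every poll that contains it, so it is not discarded before batch $2$. Suppose it is then in tier $k$. It can be discarded only if $z_k<4/\varepsilon$ and $M(1,z_k)\ge1$. Since $q_2=2L$, this has probability at most $6\exp(-2^{-11}AL)$.

On $\mathcal R$, the best version can lose batch $1$ only by being upset. This has probability at most $2e^{-AL/256}$. For large $A$, each of these two bounds is at most $\delta/4$. Together with (7), the error probability is at most $3\delta/4$.

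**Step 4. Number of votes.** The term $\mu_0$ costs at most $2\mu_0/\varepsilon$ votes per poll. By Step 1, its total cost is $O(L/\varepsilon^2)$.

Let $Y_h$ be the value of $\min\{|R_0|,1/\varepsilon\}$ in batch $h$. Then $Y_r=N\le m_r$, and $Y_h\le|F_{h+1}|$ for $h<r$. In batch $h$ we also have $|R_k|\le km_h5^k$ for $k\ge1$. Since $\sum_{k\ge1}k(5/16)^k<1$, the remaining cost of batch $h\ge2$ is at most
$$\frac{2Aq_h(Y_h+m_h)}{\varepsilon^2m_{h-1}^2}=\frac{2AxL}{\varepsilon^2}\,h\,160^{2-h}\Big(1+\frac{Y_h}{m_h}\Big). \tag{9}$$
The right side also bounds the remaining cost of batch $1$, because $m_1=160x$.

*Criterion (E).* By (8) and Jensen's inequality, $\mathbb EX_h\le m_{h-1}$. Using (7) and $Y_h\le1/\varepsilon$ outside $\mathcal R$, we get $\mathbb EY_h\le2m_h+1$. Summing (9) gives $\mathbb E_f[\tau]=O(xL/\varepsilon^2)$.

*Criterion (H).* The early stop enforces $Y_h\le3m_h$ in every batch that is run. Summing (9) gives $\tau=O(xL/\varepsilon^2)$ on every history.

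It remains to bound the chance of stopping early. Under (H), both $\nu_h$ and $\nu_{h+1}$ are at most $g_{h-1}\le m_{h-1}$. Hence $\kappa_hm_{h-1}\ge hL$. By (8) and Markov's inequality,
$$\Pr\big(\mathcal R,\ |F_h|>3m_{h-1}\big)\le e^{m_{h-1}-2\kappa_hm_{h-1}}\le e^{-hL}.$$
The sum over $h\ge2$ is below $\delta/4$, so the total error probability is at most $\delta$.

Since $x\le2x_*$, the theorem follows under both criteria. ■

### D.3. Proofs of Auxiliary Lemmas

*Proof of Lemma 3.* By separability, the best version of $S$ has choice probability at least $1/\min\{|S|,1/\varepsilon\}$, so its mean count is at least $\mu$. By the Chernoff bound, it fails to qualify with probability at most $e^{-\mu/8}$. Likewise, each of the at most $16/\varepsilon$ heavy versions receives fewer than $\mu/16$ votes with probability at most $e^{-\mu/64}$.

A version with mean $\lambda<\mu/8$ qualifies with probability at most
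$$(2e\lambda/\mu)^{\mu/2}\le(8\lambda/\mu)(e/4)^{\mu/2}\le(8\lambda/\mu)e^{-\mu/6}.$$
The means sum to at most $2\mu/\varepsilon$. Adding the three bounds proves the lemma. ■

*Proof of Lemma 4.* Let $\psi(d)=(\mu/16)\log\cosh(\varepsilon d/2)$. Suppose that $b$ is $d$ ranks below $a$. Given $W_a+W_b=w$, the count $W_b$ is binomial with odds at most $p^d\le e^{-\varepsilon d}$. By the Chernoff bound, $W_b\ge w/2$ with probability at most $\cosh(\varepsilon d/2)^{-w}$. An upset also requires $w\ge\mu/16$.

For disjoint pairs, the splits are independent given the pair totals. Hence, for disjoint pairs with rank gaps $d_1,\dots,d_k$,
$$\Pr(\text{every pair is an upset})\le\prod_{l=1}^ke^{-\psi(d_l)}. \tag{10}$$

The function $\psi$ is convex with $\psi(0)=0$, so $\psi(d)\ge\psi(d_0)\,d/d_0$ for $d\ge d_0$. If $d_0\ge1$ and $\psi(d_0)\ge1$, summing over integers $d$ gives
$$\sum_{d\ge d_0}e^{-\psi(d)}\le2d_0e^{-\psi(d_0)}. \tag{11}$$
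Also $\log\cosh y\ge y^2/4$ on $[0,1]$, so $\psi(d)\ge\mu\varepsilon^2d^2/256$ for $d\le2/\varepsilon$. Part (a) follows from (10) and (11) with $d_0=1$.

Part (b) is immediate if $\eta\ge1$, because $M\le n$ and $J\le z$. Assume $\eta<1$. Then $\psi(z/4)>1$ and $6e^{-\psi(z/4)}\le\eta$.

Fix a set of $k$ versions of rank at most $n$, and suppose that $M$ counts them all. At least $z/2$ versions in the first $z$ positions have rank above $z/2$. Each of these upsets every member of the set, with a gap above $z/4$. Since $k\le z/4$, there are at least $(z/4)^k$ ways to assign distinct upsetting versions to the members. Markov's inequality, (10) and (11) bound the probability of this event by
$$\Big(\frac4z\sum_{d\ge z/4}e^{-\psi(d)}\Big)^k\le\eta^k.$$
Thus $\mathbb E\binom Mk\le(n\eta)^k/k!$.

Next fix a set of $k\le z$ versions of rank above $4z$, and suppose that $J$ counts them all. Each upsets the at least $2z$ versions that have rank at most $3z$ and position beyond $z$. This gives at least $z^k$ assignments of distinct upset versions. By Markov's inequality and (10), the probability is at most the product, over members $b$ of the set, of $3e^{-\psi(\operatorname{rank}(b)-3z)}$. By (11), these factors sum to at most $z\eta$ over all $b$ of rank above $4z$. Thus $\mathbb E\binom Jk\le(z\eta)^k/k!$.

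The case $k=1$ gives the bound on $\mathbb EM$. The identity $e^{tZ}=\sum_{k\ge0}(e^t-1)^k\binom Zk$ gives the two exponential bounds. ■
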